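# Bochner's Theorem for Sequences and Rough Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bochner's theorem describes every continuous translation-invariant kernel on $\mathbb R^d$ by its frequencies, and it is the basis of random Fourier features. For sequences, translation means concatenation. The resulting group is neither commutative nor locally compact, and the classical theorem does not apply. We prove a Bochner theorem for this group at every level of roughness $p\ge1$. A kernel on sequences is positive definite, translation-invariant and continuous in the rough path sense if and only if it is a limit, uniformly on $p$-variation balls, of inner products of finite-dimensional unitary developments. No differentiability or moment condition is needed. The proof constructs a reversible quantizer: a smooth volume-preserving system that turns a rough signal into a word over a finite alphabet while tracking its signature. We deduce that the largest maximum mean discrepancy over all such kernels equals the uniform distance between path characteristic functions. We also give uniform guarantees for the associated random features, with an essentially optimal dependence on the variation. Finally, we show that the limit in the theorem cannot be replaced by an integral, and that the analogous statement for trace features is false.

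## 1 Introduction

On Euclidean data, designing a stationary kernel amounts to choosing a distribution of frequencies. Bochner's theorem guarantees that no kernel is missed in this way, and sampling the frequencies gives scalable features [18]. Sequences have their own notion of translation, namely prefixing a common history, so one can ask for the same description there. The question is hard for the following reasons:

- *Non-commutativity.* Scalar frequencies see only the total increment of a sequence and lose the order of events.
- *No Haar measure.* On a Lie group, a continuous kernel can be smoothed by convolution. This tool is missing in infinite dimensions, where continuous unitary representations need not be smooth [2].
- *Truncation does not help.* Truncated signatures form a nilpotent Lie group, whose finite-dimensional unitary representations again see only the total increment.
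- *Roughness.* Finely sampled signals typically have unbounded length, so the approximation should be uniform over sets of bounded $p$-variation.

Tóth, Oberhauser and Szabó [20] identify the lack of a usable Bochner theorem, and of explicit representations, as the obstacle to carrying random Fourier features over to sequences. They get around it for the signature kernel [11] by applying the classical theorem to the static kernel, once per tensor level. Here we address the obstacle itself.

**Frequencies vs Developments.** The natural candidate for a frequency is a tuple $A=(A_1,\dots,A_d)$ of skew-Hermitian matrices. It replaces $e^{iw^\top x}$ by an ordered product of matrix exponentials $U_A(\mathbf x)$, called the unitary development, which costs time linear in the sequence length. Every vector $v$ then gives a translation-invariant kernel $\langle U_A(\mathbf x)v,U_A(\mathbf y)v\rangle$. The problem is whether these kernels account for all the others.

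**Contribution.** Theorem 3.1 shows that they do, in every dimension and for every $p\ge1$. The main new ingredient is Theorem 3.2, which reduces the group of paths to a finitely generated free group while respecting concatenation and reversal exactly. Theorem 3.4 gives the uniform guarantee for sampled frequencies, and Theorems 3.6 and 3.7 show what cannot be improved. Corollary 4.1 solves the problem of maximizing the maximum mean discrepancy over all translation-invariant kernels.

**Related Work.** Fukumizu et al. [9] treat invariant kernels on locally compact Abelian groups, compact groups and certain semigroups. Chevyrev and Lyons [4] proved that expected unitary developments determine the law of a signature, and Lou, Li and Ni [12] built trainable discrepancies from them. Separation of laws is a different property from ours, which requires approximation inside the cone of positive definite functions. Cass and Turner [3] and Crew et al. [6] identified the kernels obtained as limits for particular matrix ensembles. Piatti, Cass and Turner [16] combine Fourier lifts with random differential equations. These works go from a chosen ensemble to its kernel. We know of no earlier converse.

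The closest precedent is Choi's theorem [5], which gives the corresponding statement for discrete free groups. We use his argument as Lemma B.1. Transferring representations through a cocycle is due to Mackey [14], and pushing a curve onto a graph by a random projection goes back to Federer and Fleming [7]. Their projection needs the curve to miss a set of codimension two, which a rough path need not do. Our quantizer replaces that step. The intermediate representations are unbounded rough drivers of the kind studied in [1].

**Outline.** Section 2 fixes the setting, Section 3 states the results, and Section 4 gives examples and applications. The proofs are in Appendices A–D.

## 2 Prerequisites

**Notation.** Let $[n]=\{1,\dots,n\}$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $\mathfrak u(D)$ denote the skew-Hermitian $D\times D$ matrices. Inner products are linear in the second argument. We fix $d\ge1$ and $p\ge1$, and put $N=\lfloor p\rfloor$. Constants $c,C>0$ may change between lines and depend only on $d,p$ unless stated otherwise.

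**The group of sequences.** A sequence $\mathbf x=(\mathbf x_1,\dots,\mathbf x_\ell)$ in $\mathbb R^d$ has arbitrary finite length, starts at $\mathbf x_1=0$, and has increments $\delta\mathbf x_i=\mathbf x_{i+1}-\mathbf x_i$. We identify it with its polygonal path $(x_t)_{t\in[0,1]}$, in any Lipschitz parametrization. We write $\mathbf x*\mathbf y$ for concatenation, $\bar{\mathbf x}$ for reversal, and $\mathbf o$ for the constant sequence.

Two sequences are equivalent if they are related by merging consecutive collinear increments and deleting zero increments. This is the usual tree-like equivalence of signature methods [10]. The classes form a group $\mathcal G$, in which $\bar{\mathbf x}$ is the inverse of $\mathbf x$.

**Signatures and roughness.** For a Lipschitz path and a word $w=i_1\cdots i_n$, let

$$S^w(\mathbf x)=\int_{0<t_1<\dots<t_n<1}dx^{i_1}_{t_1}\cdots dx^{i_n}_{t_n}.$$

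The integrals with $|w|\le N$ over $[s,t]$ form an element $X_{s,t}$ of the free step-$N$ nilpotent group $G$, and $X_{s,t}X_{t,u}=X_{s,u}$. Every element of $G$ arises from a sequence.

Let $\|g\|$ be the least length of a path with truncated signature $g$. This norm is symmetric, subadditive and homogeneous under scaling of paths. The metric $\|g^{-1}g'\|$ induces the topology of $G$, and closed balls are compact [8, Ch. 7]. Put

$$\|\mathbf x\|_{p;[s,t]}=\sup_{s=t_0<\dots<t_n=t}\Big(\sum_r\|X_{t_{r-1},t_r}\|^p\Big)^{1/p},\qquad \|\mathbf x\|_p=\|\mathbf x\|_{p;[0,1]},$$

and let $\mathcal B_V$ be the set of sequences with $\|\mathbf x\|_p\le V$. For $p=1$ this is the variation constraint of [20].

We have $\|\bar{\mathbf x}*\mathbf y\|_p\le\|\mathbf x\|_p+\|\mathbf y\|_p$. Moreover, $\|\mathbf x\|^p_{p;[s,t]}$ is continuous and superadditive. Hence any $\mathbf x\in\mathcal B_V$ can be cut into $n$ pieces, some possibly constant, each of norm at most $Vn^{-1/p}$.

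The Fréchet distance is $d_{\rm F}(\mathbf x,\mathbf y)=\inf\sup_t\|X_{0,t}^{-1}Y_{0,t}\|$, where the infimum runs over parametrizations. For $p<2$ it is the ordinary Fréchet distance between curves.

**Definition 2.1.** A function of sequences is *$p$-continuous* if it is uniformly continuous for $d_{\rm F}$ on every $\mathcal B_V$.

Such functions extend to all weakly geometric $p$-rough paths, since these are uniform limits of sequences with bounded $p$-variation. Conversely, by compactness and interpolation, a parametrization-invariant function that is continuous on geometric $p'$-rough paths for some $p'>p$ is $p$-continuous [8, Chs. 8–9].

**Rough path estimates.** We use two standard facts. The first is Lyons' extension theorem, combined with interpolation [13], [8, Chs. 8–9].

**(R1)** Each $S^w$ is $p$-continuous, and $|S^w(\mathbf x)|\le(C\|\mathbf x\|_p)^{|w|}/(|w|/p)!$.

The second consists of the basic estimates for differential equations [8, Chs. 10–11], transferred to a manifold by an embedding. Fix $\gamma\in(p,N+1)$.

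**(R2)** Let $F_i$ be smooth compactly supported vector fields, and write $F_w=F_{i_1}\cdots F_{i_n}$. Let $dm=\sum_iF_i(m)\,dx^i$ for a Lipschitz path $\mathbf x$ of any dimension, and let $f$ be smooth, compactly supported and vector-valued. With constants that also depend on the vector fields:

- (a) If $\|\mathbf x\|_p\le1$, then $\|f(m)\|_p\le C_f\|\mathbf x\|_p$.
- (b) If $\|\mathbf x\|_p\le1$, then $\big|f(m_1)-\sum_{|w|\le N}S^w(\mathbf x)F_wf(m_0)\big|\le C\|f\|_{C^{N+2}}\|\mathbf x\|_p^\gamma$.
- (c) For each $V$, every derivative of $m_0\mapsto m_1$ is bounded uniformly over $\|\mathbf x\|_p\le V$.

**Kernels and developments.** A complex-valued function $\mathsf k$ of two sequences is *translation-invariant* if it depends only on their classes in $\mathcal G$ and

$$\mathsf k(\mathbf z*\mathbf x,\mathbf z*\mathbf y)=\mathsf k(\mathbf x,\mathbf y)\quad\text{for all }\mathbf x,\mathbf y,\mathbf z.$$

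Then $\mathsf k(\mathbf x,\mathbf y)=\phi(\bar{\mathbf x}*\mathbf y)$ with $\phi=\mathsf k(\mathbf o,\cdot)$. We call $\mathsf k$ $p$-continuous if $\phi$ is.

A *frequency of size $D$* is a tuple $A\in\mathfrak u(D)^d$. Put $\|A\|=\max_i\|A_i\|_{\rm op}$ and $A(x)=\sum_ix^iA_i$. The development is

$$U_A(\mathbf x)=e^{A(\delta\mathbf x_1)}\cdots e^{A(\delta\mathbf x_{\ell-1})}=\sum_wS^w(\mathbf x)A_w,\qquad A_w=A_{i_1}\cdots A_{i_n}.\tag{2.1}$$

It is a unitary representation of $\mathcal G$. By (R1), it is $p$-continuous, and for every $k\ge1$,

$$\Big\|U_A(\mathbf x)-\sum_{|w|\le k}S^w(\mathbf x)A_w\Big\|_{\rm op}\le C\big(\|A\|\|\mathbf x\|_p\big)^{k+1}\quad\text{if }\|A\|\|\mathbf x\|_p\le1.\tag{2.2}$$

The constant does not depend on $D$. For $v\in\mathbb C^D$ we set

$$\mathsf k_{A,v}(\mathbf x,\mathbf y)=\langle U_A(\mathbf x)v,U_A(\mathbf y)v\rangle.$$

Size $D=1$ recovers the Fourier features of the total increment.

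## 3 Bochner's Theorem for Sequences

**From kernels to frequencies.** The following is our main result.

**Theorem 3.1.** *Let $d\ge1$ and $p\ge1$. For a function $\mathsf k$ of two sequences, the following are equivalent.*

1. *$\mathsf k$ is positive definite, translation-invariant and $p$-continuous.*
2. *For all $V,\epsilon>0$ there are a frequency $A$ of finite size and a vector $v$ with $|v|^2=\mathsf k(\mathbf o,\mathbf o)$ such that*
$$\sup_{\mathbf x,\mathbf y\in\mathcal B_V}\big|\mathsf k(\mathbf x,\mathbf y)-\langle U_A(\mathbf x)v,U_A(\mathbf y)v\rangle\big|\le\epsilon.$$

The proof is in Appendix B. One pair $(A,v)$ serves all sequences in $\mathcal B_V$, whatever their number of points, and hence also their rough path limits. The approximating kernel is itself exactly translation-invariant. Direct sums of frequencies give mixtures, so a single pair plays the role of a finitely supported spectral measure. For a real kernel, identifying $\mathbb C^D$ with $\mathbb R^{2D}$ gives real features.

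**Reversible quantization.** On words over a finite alphabet, Choi's argument provides finite matrices. We would therefore like to round a path to such a word. Sampling the path on a time grid does not work, because the rounding of a concatenation is then not the concatenation of the roundings. Instead we let the path drive a volume-preserving system and read the word off its state.

Let $\mathcal T\subset[0,1]^J$ be the set of vectors with largest entry $1$ and at most two non-zero entries. It is a copy of the complete graph on the vertices $e_1,\dots,e_J$, so a curve in $\mathcal T$ spells a word in the edges.

**Theorem 3.2.** *There exist constants $C,J$, a closed Riemannian manifold $M$ of volume one, and sequences $\mathbf g_{ij}$, $i,j\in[J]$, with $\mathbf g_{ii}=\mathbf o$ and $\mathbf g_{ji}=\bar{\mathbf g}_{ij}$, all depending only on $d,p$, such that the following holds. For every $\eta\in(0,1)$ there are smooth divergence-free vector fields $F_1,\dots,F_d$ on $M$ and a smooth map $\lambda:M\to[0,1]^J$ with this property.*

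*Let $V\ge1$ and $\mathbf x\in\mathcal B_V$, and solve $dm=\sum_iF_i(m)\,dx^i$ with $m_0$ uniform on $M$. There is a partition $0=t_0<\dots<t_n=1$ with $n\le CV^p$ such that, with probability at least $1-C\eta V^p$, there are labels $j_0,\dots,j_n\in[J]$ satisfying:*

- *(a) $\lambda(m_t)\in\mathcal T$ for all $t$. Moreover, $\lambda_{j_r}(m_t)>0$ for $t\in[t_r,t_{r+1}]$ and $0\le r\le n$, where $t_{n+1}=1$.*
- *(b) The sequence $\mathbf y=\mathbf g_{j_0j_1}*\dots*\mathbf g_{j_{n-1}j_n}$ lies in $\mathcal B_{CV}$. In a suitable parametrization, $Y_{s,t}=b_sX_{s,t}b_t^{-1}$ for some $b_t\in G$ with $\|b_t\|\le C$.*

The proof is in Appendix A. It is essential that $C$ does not depend on $\eta$. This lets us first choose the resolution by scaling, and then make the failure probability small.

The difficulty is topological. Rounding is ambiguous where three labels compete, and a triangle cannot be continuously retracted onto its boundary. We give each triple of labels one angle of memory. The readout still has a discontinuity, but the angular distance to it is conserved whenever the input is nearby. Rapid oscillation of the input therefore cannot drive the state into the discontinuity.

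**Random development features.** Theorem 3.1 shows that no generality is lost, up to limits, by specifying kernels through distributions of frequencies.

**Definition 3.3.** A *spectral measure* is the law $\Lambda$ of a random pair $(A,v)$ with $|v|=1$, where the size of $A$ may be random. Its kernel is $\mathsf k_\Lambda=\mathbb E\,\mathsf k_{A,v}$. Given $\tilde d$ independent samples from $\Lambda$, put

$$\tilde\varphi(\mathbf x)=\tilde d^{-1/2}\big(U_{A^{(q)}}(\mathbf x)v^{(q)}\big)_{q=1}^{\tilde d},\qquad\tilde{\mathsf k}(\mathbf x,\mathbf y)=\langle\tilde\varphi(\mathbf x),\tilde\varphi(\mathbf y)\rangle.$$

The estimator $\tilde{\mathsf k}$ is unbiased. The next result is the counterpart of the uniform bound of Rahimi and Recht [18].

**Theorem 3.4.** *For every $s>p$ there is $C=C(d,p,s)$ such that, for all $\Lambda$ and all $V,\epsilon>0$,*

$$\mathbb P\left[\sup_{\mathbf x,\mathbf y\in\mathcal B_V}|\tilde{\mathsf k}(\mathbf x,\mathbf y)-\mathsf k_\Lambda(\mathbf x,\mathbf y)|\ge C\sqrt{\frac{\mathbb E(1+V\|A\|)^s}{\tilde d}}+\epsilon\right]\le e^{-\tilde d\epsilon^2/2}.$$

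The proof is in Appendix C. The bound is polynomial in $V$, needs a single finite moment, and involves neither a truncation level nor the matrix size.

**Remark 3.5.** For frequencies of size at most $D$, evaluating $\tilde\varphi$ on a sequence of length $\ell$ takes $\tilde d(\ell-1)$ applications of a $D\times D$ matrix exponential to a vector. The cost is thus linear in both the length and the number of sequences.

**Sharpness.** Theorem 3.1 gives no bound on the size of $A$ for a general kernel. We can determine the worst-case size for *band-limited* kernels. By this we mean kernels $\mathsf k_{A,v}$ with $|v|=1$ in which the $A_i$ are skew-adjoint operators of norm at most $\pi$ on an arbitrary Hilbert space.

**Theorem 3.6.** *Let $d\ge2$, and let $V$ be sufficiently large in terms of $d,p$.*

- *(a) For $\epsilon\in(0,1)$, every band-limited kernel is approximated within $\epsilon$ on $\mathcal B_V$ by a frequency of size at most $\exp\big(C(V^p+\log(1/\epsilon))\big)$. Some band-limited kernel needs size at least $\exp(cV^p)$ for $\epsilon=1/2$.*
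- *(b) For some spectral measure with $\|A\|\le\pi$, the expected uniform error in Theorem 3.4 is at least $c\min\{1,\sqrt{V^p/\tilde d}\}$. Thus the exponent $s$ cannot be taken below $p$.*

Two stronger forms of Theorem 3.1 suggest themselves. One could ask for an exact spectral measure, as on $\mathbb R^d$. For kernels invariant under concatenation on both sides, one could ask to use only the trace kernels $\mathbb E[D^{-1}\operatorname{tr}(U_A(\mathbf x)^*U_A(\mathbf y))]$ of [3, 12]. Both forms fail, by the negative solution of Connes' embedding problem [23].

**Theorem 3.7.** *Let $d\ge2$. There is a positive definite kernel with $\mathsf k(\mathbf o,\mathbf o)=1$, invariant under concatenation on both sides and $p$-continuous for every $p$, which is neither of the form $\mathsf k_\Lambda$ nor a pointwise limit of trace kernels.*

Both theorems are proved in Appendix D.

## 4 Examples and Applications

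**Kernels covered.** Theorem 3.1 applies to the Schwinger–Dyson kernel of [3]. By (R1), it also applies to every continuous positive definite function on a group of truncated signatures, although finite-dimensional representations of that group cannot approximate such functions in general.

Another example is the Gaussian kernel on currents [21]. It is given by $\phi(\mathbf x)=\mathbb E\exp(i\int f(x_t)^\top dx_t)$ for a stationary centred Gaussian vector field $f$. This function is $1$-continuous as soon as $f$ has continuous samples, which includes exponential and Matérn covariances.

**Comparing laws of paths.** For a law $P$ on weakly geometric $p$-rough paths, let $\Phi_P(A)=\int U_A\,dP$ be its characteristic function [4]. The maximum mean discrepancy is defined by $\mathrm{MMD}_{\mathsf k}(P,Q)^2=\iint\mathsf k\,d(P-Q)\,d(P-Q)$. The Euclidean version of the next identity follows from the spectral formula for the MMD in [19].

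**Corollary 4.1.** *Let $\mathsf k$ range over the kernels of Theorem 3.1 with $\mathsf k(\mathbf o,\mathbf o)=1$, and let $A$ range over frequencies of finite size. For all laws $P,Q$,*

$$\sup_{\mathsf k}\mathrm{MMD}_{\mathsf k}(P,Q)=\sup_A\|\Phi_P(A)-\Phi_Q(A)\|_{\rm op}.$$

*Proof.* We have $\mathrm{MMD}_{\mathsf k_{A,v}}(P,Q)=|(\Phi_P(A)-\Phi_Q(A))v|$, which gives "$\ge$". By Theorem 3.1 with $V\to\infty$ and $\epsilon\to0$, each $\mathsf k$ is a pointwise limit on rough paths of kernels $\mathsf k_{A,v}$ with $|v|=1$. These are bounded by $1$, so dominated convergence gives "$\le$". ∎

Optimizing over finite developments therefore attains the same supremum as optimizing over all invariant kernels, with no moment assumption on the data.

**Random Fourier signature features.** The signature kernel is not translation-invariant, since its diagonal is not constant. Its random features nevertheless come from the same frequencies. Given $w_1,\dots,w_n\in\mathbb R^d$, define a tridiagonal frequency with indices $0,\dots,n$ by

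$$A(x)_{r,r}=i(w_{r+1}+\dots+w_n)^\top x,\qquad A(x)_{r-1,r}=A(x)_{r,r-1}=i\theta\,w_r^\top x.$$

Expanding in the off-diagonal part gives

$$U_A(\mathbf x)_{0,n}=\theta^n\int_{t_1<\dots<t_n}de^{iw_1^\top x_{t_1}}\cdots de^{iw_n^\top x_{t_n}}+O(\theta^{n+1}).$$

The integral is the complex, continuous-time form of a level-$n$ coordinate of the features in [20]. Those features are thus the leading terms of developments near commuting frequencies.

## 5 Conclusion

Finite unitary developments generate all continuous translation-invariant kernels on sequences, at every roughness. Each such kernel therefore has approximate features that are exactly invariant and computable in time linear in the sequence length. In contrast to the Euclidean case, a limit is unavoidable and the matrices may have to be large.

Two questions remain open. One is to bound the matrix size in terms of the modulus of continuity of the kernel. The other is whether the theorem holds for kernels defined only on time-augmented paths, which form a semigroup.

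## Appendix A. Reversible Quantization

**Charts.** The Lie algebra of $G$ has rational structure constants, so $G$ has a discrete cocompact subgroup $\Gamma$ [17, Ch. II]. Give $\Omega=\Gamma\backslash G$ a Riemannian metric induced by a left-invariant one. Since $G$ is unimodular, its right action on $\Omega$ preserves volume. Hence $\xi_t=\xi_0X_{0,t}$ solves $d\xi=\sum_iE_i(\xi)\,dx^i$ for smooth divergence-free vector fields $E_i$.

Choose $\rho>0$ such that distinct points of any $\Gamma$-orbit in $G$ are more than $4\rho$ apart. Choose $\omega_1,\dots,\omega_J\in\Omega$ such that the sets $\{\omega_jg:\|g\|\le\rho/2\}$ cover $\Omega$, and put $O_j=\{\omega_jg:\|g\|<\rho\}$. There is a smooth map $\lambda^0:\Omega\to[0,1]^J$ such that $\lambda^0_j$ vanishes outside $O_j$ and $\max_j\lambda^0_j=1$ everywhere.

Each $\xi\in O_j$ is uniquely of the form $\omega_j\sigma_j(\xi)$ with $\|\sigma_j(\xi)\|<\rho$. For $\xi\in O_i\cap O_j$, the element $g_{ij}=\sigma_i(\xi)\sigma_j(\xi)^{-1}$ satisfies $\omega_ig_{ij}=\omega_j$ and $\|g_{ij}\|<2\rho$. By the choice of $\rho$, it does not depend on $\xi$. Together with uniqueness of path lifting, this gives

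$$\sigma_i=g_{ij}\sigma_j\ \text{ on }O_i\cap O_j,\qquad\sigma_j(\xi_t)=\sigma_j(\xi_s)X_{s,t}\ \text{ if }\xi_{[s,t]}\subset O_j.\tag{A.1}$$

For $i<j$, let $\mathbf g_{ij}$ be a sequence with truncated signature $g_{ij}$, or $\mathbf o$ if the two charts are disjoint. Put $\mathbf g_{ji}=\bar{\mathbf g}_{ij}$ and $\mathbf g_{ii}=\mathbf o$.

**A gate for three labels.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix distinct $i_0,i_1,i_2\in[J]$. For $\lambda\in[0,1]^J$ and $u\in\mathbb T$, define

$$\zeta=14\sum_{a=0}^2\lambda_{i_a}e^{2\pi ia/3},\qquad\kappa=1-\prod_{a=0}^2\big(1-\chi(2\lambda_{i_a}-1)\big).$$

Let $\alpha\in(-\pi,\pi]$ represent $u-\arg\zeta$, with $\alpha=0$ if $\zeta=0$. The output $\lambda'$ of the gate agrees with $\lambda$ outside the triple, and

$$\lambda'_{i_a}=\kappa\,\chi\big(2\cos(\theta-2\pi a/3)\big),\qquad\theta=u-\chi(|\zeta|-5)\,\alpha.\tag{A.2}$$

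Thus $\theta=u$ for $|\zeta|\le5$, and $\theta=\arg\zeta$ for $|\zeta|\ge6$. Along an input path, the memory evolves by

$$du=\chi(|\zeta|-1)\,d\arg\zeta.\tag{A.3}$$

The right-hand side is a smooth one-form on $\mathbb C$.

**Lemma A.1** (Values of the gate). *One of $\lambda'_{i_0},\lambda'_{i_1},\lambda'_{i_2}$ vanishes. If $\lambda_j=0$, then $\lambda'_j=0$. If $\max_j\lambda_j=1$, then $\max_j\lambda'_j=1$.*

*Proof.* The three cosines sum to zero, so one of them is non-positive. This proves the first claim.

For the second, suppose by symmetry that $\lambda_{i_0}=0$, and suppose $\kappa>0$. The other two entries $s,t$ then satisfy $\max(s,t)>1/2$, so

$$|\zeta|=14\sqrt{s^2-st+t^2}\ge7\sqrt3\max(s,t)>6.$$

Hence $\theta=\arg\zeta$. As $\operatorname{Re}\zeta=-7(s+t)<0$, we get $\lambda'_{i_0}=0$.

For the third claim, only a maximum inside the triple needs attention. In that case $\kappa=1$, and one of the cosines is at least $1/2$. ∎

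**Lemma A.2** (Regularity along trajectories). *Let $\lambda$ be a Lipschitz input path with $\|\lambda\|_{p;[s,t]}\le1/50$, and let $u$ solve (A.3) from any initial value. If $|\zeta|>3$ somewhere on $[s,t]$, then $|\zeta|>2$ and $\alpha$ is constant throughout $[s,t]$. In all cases, $\lambda'$ is Lipschitz on $[s,t]$ and $\|\lambda'\|_{p;[s,t]}\le C\|\lambda\|_{p;[s,t]}$.*

*Proof.* The oscillation of $\zeta$ is at most $14\sqrt3/50<1$. If $|\zeta|>3$ somewhere, then $|\zeta|>2$ throughout. Equation (A.3) then reads $du=d\arg\zeta$, so $\alpha$ is constant. Otherwise $|\zeta|\le3$ throughout, and (A.2) does not involve $\alpha$.

In both cases $\lambda'=f(\lambda,u,\alpha_*)$ for a constant $\alpha_*\in[-\pi,\pi]$. Here $f$ is the smooth function obtained from (A.2) by treating $\alpha$ as an independent variable. The triple $(\lambda,u,\alpha_*)$ stays in a fixed compact set and solves a fixed smooth equation driven by $\lambda$. The bound follows from (R2a). ∎

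**Proof of Theorem 3.2.**

*The cascade.* List all $Q=\binom J3$ triples. Let $M=\Omega\times\mathbb T^Q$, with the product metric scaled to have volume one. Feed $\lambda^0(\xi_t)$ through the $Q$ gates in turn. Write $u^q,\zeta^q,\alpha^q$ for the variables of gate $q$, and $\lambda^q$ for its output.

By Lemma A.1, supports only shrink and no triple survives. Thus $\lambda^Q\in\mathcal T$, and $\lambda^Q_j>0$ implies $\xi\in O_j$.

By (R2a) and $Q$ applications of Lemma A.2, there is $c_0>0$ such that

$$\|\mathbf x\|_{p;[s,t]}\le c_0\quad\Longrightarrow\quad\|\lambda^q\|_{p;[s,t]}\le1/50\ \text{ for }0\le q\le Q.$$

Cut $\mathbf x$ into $n\le CV^p$ such intervals, which we call cells. The partition depends only on $\mathbf x$. Choose $j_r$ with $\lambda^Q_{j_r}(t_r)=1$. This coordinate stays positive on $[t_r,t_{r+1}]$, so (a) holds for $\lambda^Q$.

*Tracking.* Put $a_r=\sigma_{j_r}(\xi_{t_r})$. The path $\xi$ stays in $O_{j_{r-1}}$ during the $r$th cell, so (A.1) gives

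$$g_{j_{r-1}j_r}=a_{r-1}X_{t_{r-1},t_r}a_r^{-1}.$$

Run the $r$th factor of $\mathbf y$ during that cell, and put $b_t=Y_{0,t}^{-1}a_0X_{0,t}$. Then $Y_{s,t}=b_sX_{s,t}b_t^{-1}$ and $b_{t_r}=a_r$. Let $L$ bound the lengths of the polygons $\mathbf g_{ij}$. For $t\in[t_r,t_{r+1}]$ we obtain

$$\|b_t\|=\|Y_{t_r,t}^{-1}a_rX_{t_r,t}\|\le L+\rho+c_0.$$

In any partition of $[0,1]$, the intervals contained in a single cell contribute at most $nL^p$ to $\sum\|Y_{s,t}\|^p$. There are at most $n$ other intervals, and each satisfies $\|Y_{s,t}\|\le\|X_{s,t}\|+C$. Hence $\|\mathbf y\|_p\le V+Cn^{1/p}\le CV$, which proves (b). Nothing so far depends on $\eta$.

*Smoothing.* As a function of $(\lambda,u)$, a gate is smooth outside $\{|\zeta|\ge5,\ \alpha=\pi\}$. Multiply its three new coordinates by

$$1-\chi(|\zeta|-3)\,\chi\Big(2-\frac{\pi-|\alpha|}{\eta}\Big).\tag{A.4}$$

This factor is smooth and vanishes near the singular set. It equals $1$ unless $|\zeta|>3$ and $|\alpha|>\pi-2\eta$.

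The modified cascade defines a smooth map $\lambda:M\to[0,1]^J$. By the chain rule, the equation for $\xi$ and the equations (A.3) define smooth vector fields on $M$ of the form

$$F_i=E_i+\sum_{q=1}^Qf_{i,q}(\xi,u^1,\dots,u^{q-1})\,\partial_{u^q}.$$

They are divergence-free, because the coefficient of $\partial_{u^q}$ does not depend on $u^q$.

*The failure probability.* Consider the unmodified cascade. Conditionally on $\xi_0,u^1_0,\dots,u^{q-1}_0$, the paths $\zeta^q$ and $u^q-u^q_0$ are fixed. So $\alpha^q(t_r)$ is uniform whenever $\zeta^q(t_r)\ne0$. With probability at least $1-nQ\eta$, we therefore have

$$|\alpha^q(t_r)|\le\pi-2\eta\quad\text{for all }q\in[Q]\text{ and }0\le r<n.$$

On this event, Lemma A.2 shows that every factor (A.4) equals $1$ at all times. By induction on $q$, the modified and unmodified cascades have the same trajectory. Thus (a) and (b) hold for the smooth system. ∎

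## Appendix B. Proof of Bochner's Theorem

We first obtain finite matrices on words, then attach them to the quantizer, and finally make the whole system finite-dimensional.

**Lemma B.1** (Free groups, after [5]). *Let $\psi$ be a positive definite function on a finitely generated free group with $\psi(1)=1$, and let $n\ge1$. There are a finite-dimensional unitary representation $W$ and a unit vector $v$ with $\psi(g)=\langle v,W(g)v\rangle$ for all words $g$ of length at most $n$.*

*Proof.* The GNS construction gives $\psi(g)=\langle v,\pi(g)v\rangle$ for a unitary representation $\pi$. Let $E$ be the span of the vectors $\pi(g)v$ with $|g|\le n$. For each generator $s$, the map $\pi(s)$ sends $E\cap\pi(s)^{-1}E$ isometrically into $E$. Extend it to a unitary $W(s)$ of $E$. Then $W(s)^{\pm1}\pi(g)v=\pi(s^{\pm1}g)v$ whenever $|g|<n$, and induction on the word length finishes the proof. ∎

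Let $L_{ij}=-L_{ji}$ be skew-Hermitian matrices, and put $W_{ij}=e^{2L_{ij}}$. For $\lambda\in\mathcal T$ with $\lambda_j>0$, define

$$R_j(e_j)=I,\qquad R_j(\lambda)=\exp\big((1+\lambda_i-\lambda_j)L_{ji}\big)\ \text{ if $\lambda$ has support }\{i,j\}.$$

**Lemma B.2** (Reading the word). *Let $\lambda(t)$ be a Lipschitz curve in $\mathcal T$ with labels as in Theorem 3.2(a), and let*

$$dZ=Z\sum_{i<j}L_{ij}(\lambda_i\,d\lambda_j-\lambda_j\,d\lambda_i),\qquad Z_0=I.\tag{B.1}$$

*Then $Z_1=R_{j_0}(\lambda(0))^{-1}\,W_{j_0j_1}\cdots W_{j_{n-1}j_n}\,R_{j_n}(\lambda(1))$.*

*Proof.* Consider a closed time interval on which $\lambda_j>0$. The curve $R_j(\lambda(t))$ is Lipschitz there. To see this near $e_j$, note that $\lambda_j=1$ and $R_j=\exp(\sum_i\lambda_iL_{ji})$ in a neighbourhood of that vertex.

A Lipschitz function has derivative zero almost everywhere on each level set. On the edge with support $\{i,j\}$, one of the two entries equals $1$. Hence, almost everywhere on that edge,

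$$\lambda_j\,d\lambda_i-\lambda_i\,d\lambda_j=d(\lambda_i-\lambda_j).$$

At almost every time with $\lambda(t)=e_j$, both $\lambda$ and $R_j(\lambda)$ have derivative zero. So $R_j(\lambda(t))$ solves the differential equation in (B.1), and

$$Z_s^{-1}Z_t=R_j(\lambda(s))^{-1}R_j(\lambda(t)).$$

Apply this with $j=j_r$ on $[t_r,t_{r+1}]$. Multiply over $r$, using that $R_j=W_{ji}R_i$ wherever both sides are defined. ∎

**Lemma B.3** (Finite-dimensional approximation). *Let $F_i$ be smooth divergence-free vector fields on a closed Riemannian manifold $M$ of volume one. Let $a_i:M\to\mathfrak u(D_0)$ be smooth, and let $v\in\mathbb C^{D_0}$ be a unit vector. With $m_0$ uniform and $Z_0=I$, solve*

$$dm=\sum_iF_i(m)\,dx^i,\qquad dZ=Z\sum_ia_i(m)\,dx^i.$$

*On every $\mathcal B_V$, the function $\mathbf x\mapsto\mathbb E\langle v,Z_1v\rangle$ is a uniform limit of functions $\langle v',U_A(\mathbf x)v'\rangle$, with $A$ of finite size and $|v'|=1$.*

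*Proof.* Constants here may depend on all the data, including $V$. Define $(\pi(\mathbf x)f)(m_0)=Z_1f(m_1)$ on $L^2(M;\mathbb C^{D_0})$. This is a unitary representation with skew-symmetric generators $\mathcal D_i=F_i+a_i$. For the constant function $f\equiv v$, we have $\mathbb E\langle v,Z_1v\rangle=\langle f,\pi(\mathbf x)f\rangle$.

Let $\Delta\ge0$ be the Laplacian and put $\|g\|_s=\|(1+\Delta)^{s/2}g\|_{L^2}$. For an integer $\nu\ge1$, let $P$ project onto the eigenvalues at most $\nu^2$. The operators $A_i=P\mathcal D_iP$ on the range of $P$ form a frequency of finite size, with $\|A\|\le C\nu$. Also $Pf=f$.

The projection $P$ contracts each Sobolev norm, and $\|(1-P)g\|_s\le\nu^{-k}\|g\|_{s+k}$. Each $\mathcal D_i$ costs one derivative. Removing the inner projections one at a time therefore gives, for every $k$,

$$\|A_wPg-P\mathcal D_wg\|_0\le C_k\nu^{-k}\|g\|_{k+N}\qquad(|w|\le N).\tag{B.2}$$

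Cut $\mathbf x\in\mathcal B_V$ into pieces $\mathbf x^1,\dots,\mathbf x^n$ of norm at most $\delta=Vn^{-1/p}$. Put $f_r=\pi(\mathbf x^{r+1}*\dots*\mathbf x^n)f$. By (R2c), applied on the product of $M$ with the unitary group, the $f_r$ are bounded in every $C^k$ norm, uniformly in $\mathbf x,n,r$.

Expand $U_A(\mathbf x^r)$ by (2.2) and $f_{r-1}=\pi(\mathbf x^r)f_r$ by (R2b), both to order $N$. Comparing the expansions by (B.2), we get for small $\nu\delta$

$$\|U_A(\mathbf x^r)Pf_r-Pf_{r-1}\|_0\le C(\nu\delta)^\gamma+C_k\nu^{-k}.$$

Since $U_A$ is unitary, these errors add:

$$\|U_A(\mathbf x)f-P\pi(\mathbf x)f\|_0\le C\nu^\gamma n^{1-\gamma/p}+C_k\,n\nu^{-k}.$$

Take $n=\nu^l$ for an integer $l$ with $l(\gamma/p-1)>\gamma$, and then take $k>l$. As $\nu\to\infty$, both $\nu\delta$ and the right-hand side tend to zero. Taking the inner product with $f$ proves the claim with $v'=f$. ∎

**Proof of Theorem 3.1.** Assume (2). Positive definiteness and translation invariance pass to pointwise limits, and $p$-continuity passes to uniform limits on balls. This gives (1).

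Assume (1). If $\phi(\mathbf o)=0$, then $\mathsf k=0$. Otherwise normalize so that $\phi(\mathbf o)=1$. Since $\bar{\mathbf x}*\mathbf y\in\mathcal B_{2V}$ for $\mathbf x,\mathbf y\in\mathcal B_V$, it suffices to approximate $\phi$ on an arbitrary ball $\mathcal B_V$ with $V\ge1$.

*Choosing the resolution.* For $h\in(0,1]$ and $\mathbf x\in\mathcal B_V$, apply Theorem 3.2 to $\mathbf x/h$. Let $\mathbf y$ be any output satisfying (b). Then $h\mathbf y\in\mathcal B_{CV}$, and its truncated signature on $[0,t]$ has the form $b_0X_{0,t}b_t^{-1}$ with $\|b_0\|,\|b_t\|\le Ch$ and $\|X_{0,t}\|\le V$.

The group operations are uniformly continuous on compact sets. Hence $d_{\rm F}(\mathbf x,h\mathbf y)\to0$ as $h\to0$, uniformly in $\mathbf x$, $\mathbf y$ and $\eta$. By $p$-continuity, we can fix $h$ such that always

$$|\phi(\mathbf x)-\phi(h\mathbf y)|\le\epsilon,\qquad2-2\operatorname{Re}\phi(h\mathbf g_{ij})\le\epsilon^2.$$

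Now fix $\eta$ so that the failure probability $C\eta(V/h)^p$ is at most $\epsilon$.

*Choosing the matrices.* Map the free group on the pairs $i<j$ into $\mathcal G$ by $(i,j)\mapsto h\mathbf g_{ij}$, and pull back $\phi$. Lemma B.1 gives a unit vector $v$ and unitary matrices $W_{ij}$, with $W_{ji}=W_{ij}^{-1}$ and $W_{ii}=I$, such that

$$\langle v,W_{j_0j_1}\cdots W_{j_{n-1}j_n}v\rangle=\phi(h\mathbf g_{j_0j_1}*\dots*h\mathbf g_{j_{n-1}j_n})$$

for all labels and all $n\le C(V/h)^p$. In particular, $|W_{ij}v-v|\le\epsilon$.

For $i<j$, let $2L_{ij}$ be the logarithm of $W_{ij}$ with arguments in $(-\pi,\pi]$. We have $|e^{it\beta}-1|\le|e^{i\beta}-1|$ for $|t|\le1$ and $|\beta|\le\pi$. The spectral theorem then gives $|R_j(\lambda)v-v|\le\epsilon$ wherever $R_j$ is defined.

*Putting it together.* Drive the quantizer by $\mathbf x/h$, and solve (B.1) along $\lambda(m_t)$. On the good event, Lemma B.2 gives $|\langle v,Z_1v\rangle-\phi(h\mathbf y)|\le2\epsilon$. Both $\langle v,Z_1v\rangle$ and $\phi$ are bounded by $1$, so

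$$\sup_{\mathbf x\in\mathcal B_V}\big|\mathbb E\langle v,Z_1v\rangle-\phi(\mathbf x)\big|\le5\epsilon.$$

Equation (B.1) has the form required by Lemma B.3, with the smooth coefficients

$$a_l=\sum_{i<j}L_{ij}(\lambda_iF_l\lambda_j-\lambda_jF_l\lambda_i).$$

Apply that lemma on $\mathcal B_{V/h}$, and use $U_A(\mathbf x/h)=U_{A/h}(\mathbf x)$. This approximates $\phi$ within $6\epsilon$ on $\mathcal B_V$, with a unit vector. ∎

## Appendix C. Concentration of Random Development Features

Write $f_{\mathbf x}(A,v)=\langle v,U_A(\mathbf x)v\rangle$ for $|v|=1$.

**Lemma C.1** (Covering numbers). *Let $\delta,\epsilon\in(0,1)$ and $V\ge1$. In the supremum norm over $\|A\|\le1$, of all sizes, the class $\{f_{\mathbf x}:\mathbf x\in\mathcal B_V\}$ has an $\epsilon$-net of log-cardinality at most $C_\delta V^{p+\delta}\epsilon^{-\delta}$.*

*Proof.* Fix an integer $k>p$. Cut each $\mathbf x$ into $n\ge V^p$ pieces of norm at most $Vn^{-1/p}$. For every piece, record the coordinates $S^w$ with $|w|\le k$, to accuracy $\epsilon/(C_kn)$. They are bounded by (R1), so the logarithm of the number of records is at most $C_kn\log(2n/\epsilon)$.

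By (2.2) and unitarity, two sequences with the same record have developments within

$$\epsilon/2+Cn(Vn^{-1/p})^{k+1}.$$

This is at most $\epsilon$ for $n=\lceil V^p(2CV^p/\epsilon)^{p/(k+1-p)}\rceil$. Keep one sequence per record, and take $k$ large in terms of $\delta$. ∎

**Proof of Theorem 3.4.** The error is at most

$$T=\sup_{\mathbf x\in\mathcal B_{2V}}\Big|\tilde d^{-1}\sum_qf_{\mathbf x}(A^{(q)},v^{(q)})-\mathbb Ef_{\mathbf x}\Big|.$$

Fix $\delta\in(0,1)$ with $p+\delta<s$. For $l\ge0$, let $I_l$ be the set of $q$ with $2^l\le1+V\|A^{(q)}\|<2^{l+1}$. After rescaling, Lemma C.1 applies to these samples with radius $2^{l+2}$.

Let $\varepsilon_q$ be independent signs. Dudley's entropy bound [22, Ch. 2.2], applied to real and imaginary parts, gives

$$\mathbb E_\varepsilon\sup_{\mathbf x\in\mathcal B_{2V}}\Big|\sum_{q\in I_l}\varepsilon_qf_{\mathbf x}(A^{(q)},v^{(q)})\Big|\le C_\delta\,2^{l(p+\delta)/2}\sqrt{|I_l|}.$$

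By Markov's inequality, $\mathbb E|I_l|\le\tilde d\,2^{-ls}\,\mathbb E(1+V\|A\|)^s$. Symmetrization, Jensen's inequality and summation over $l$ yield

$$\mathbb ET\le C\sqrt{\mathbb E(1+V\|A\|)^s/\tilde d}.$$

Changing one sample changes $T$ by at most $2/\tilde d$. The bounded differences inequality gives the stated tail. ∎

## Appendix D. Sharpness

Let $\mathbb F_2$ be the free group on two generators. We map it into $\mathcal G$ by sending the generators to the unit steps $e_1,e_2$.

**Lemma D.1** (Arbitrary signs). *Let $d\ge2$ and let $V$ be large. There are $K\ge\exp(cV^p)$ sequences $\mathbf z_l\in\mathcal B_V$, each a word of length at most $CV^p$ in the unit steps, with the following property. For every $\sigma\in\{\pm1\}^K$, some frequency with $\|A\|\le\pi$ and some unit vector $v$ satisfy $f_{\mathbf z_l}(A,v)=\sigma_l$ for all $l$.*

*Proof.* The $(N+1)$st term of the lower central series of $\mathbb F_2$ is free of infinite rank. Its elements have trivial signature in $G$, since $G$ is nilpotent of step $N$. Take three members $\mathbf a,\mathbf b,\mathbf c$ of a free basis.

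Let the $\mathbf z_l$ be the $2^n$ sequences $\mathbf w*\mathbf c*\bar{\mathbf w}$ with $\mathbf w\in\{\mathbf a,\mathbf b\}^n$. Each consists of $2n+1$ loops of bounded length with trivial truncated signature. In any partition, the intervals inside single loops contribute at most $Cn$ to the $p$-variation sum. There are at most $2n$ other intervals, and each contributes at most $C$. Thus $\|\mathbf z_l\|_p\le Cn^{1/p}$, and we may take $n=\lfloor cV^p\rfloor$.

The $\mathbf z_l$ belong to the standard free basis of the normal closure of $\mathbf c$ in $\langle\mathbf a,\mathbf b,\mathbf c\rangle$. So $\mathbf z_l\mapsto\sigma_l$ defines a character of the subgroup they generate. Its extension by zero is positive definite on $\mathbb F_2$. Apply Lemma B.1, let $A_1,A_2$ be the principal logarithms of the two unitaries, and put $A_i=0$ for $i>2$. ∎

**Proof of Theorem 3.6.**

*Upper bound in (a).* Compress the operators to the span of $\{A_wv:|w|\le k\}$, which has dimension at most $d^{k+1}$. This preserves $\langle v,A_wv\rangle$ for $|w|\le k$. By (2.1) and (R1), the kernel changes on $\mathcal B_V$ by at most

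$$2\sum_{j>k}\frac{(CV)^j}{(j/p)!}\le2^{1-k}\sum_{j\ge0}\frac{(2CV)^j}{(j/p)!}\le2^{-k}e^{C'V^p}.$$

It suffices to take $k$ of order $V^p+\log(1/\epsilon)$.

*Lower bound in (a).* Suppose each of the $2^K$ kernels of Lemma D.1 is approximated within $1/2$ by a pair $(A,v)$ of size $D$. Then $|v|^2\le3/2$. The values $\langle v,U_A(\mathbf z_l)v\rangle$ are $CV^p$-Lipschitz functions of $(e^{A_1},e^{A_2},v)$, with the operator norm on the matrices.

These triples lie in a ball of radius $2$ in a normed space of real dimension at most $6D^2$. Distinct sign vectors give values at distance at least $1$ for some $l$. Comparing volumes gives $2^K\le(CV^p)^{6D^2}$, and hence $D\ge\exp(cV^p)$ for large $V$.

*Part (b).* Let $\Lambda$ be the law of the pair in Lemma D.1 for uniformly random $\sigma$. The errors at $(\mathbf o,\mathbf z_l)$ are then $K$ independent averages of $\tilde d$ independent signs. By the standard lower bound on binomial tails, their expected maximum is at least $c\min\{1,\sqrt{\log K/\tilde d}\}$. ∎

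**Proof of Theorem 3.7.** By [23] and the equivalences in [15], some tracial von Neumann algebra with separable predual has no trace-preserving embedding into an ultraproduct of matrix algebras. Embeddability is determined by finitely generated subalgebras. We may therefore take such an algebra $\mathcal M$ generated by self-adjoint elements $b_1,\dots,b_n$.

The algebra $M_n(\mathcal M)$, with normalized trace $\tau$, contains $\mathcal M$ and so is not embeddable either. Writing $E_{jl}$ for the matrix units, it is generated by

$$H_1=\sum_jjE_{jj},\qquad H_2=\sum_jb_jE_{jj}+\sum_{j<n}(E_{j,j+1}+E_{j+1,j}).$$

Rescale both to have norm at most $1$, so that $e^{iH_1},e^{iH_2}$ generate the same algebra. Put $A=(iH_1,iH_2,0,\dots,0)$ and $\phi=\tau\circ U_A$. The resulting kernel is positive definite and invariant on both sides. By (R1), it is $p$-continuous for every $p$.

Let $\mathcal C$ be the pointwise closure of the normalized characters of finite-dimensional unitary representations of $\mathbb F_2$. Direct sums show that $\mathcal C$ is convex, so it contains all mixtures of its elements. A sequence of characters converging to $\phi|_{\mathbb F_2}$ would embed $M_n(\mathcal M)$ into a matrix ultraproduct. Hence $\phi|_{\mathbb F_2}\notin\mathcal C$, which rules out limits of trace kernels.

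Finally, suppose that $\phi(g)=\mathbb E\operatorname{tr}(vv^*U_{A'}(g))$ for a random pair $(A',v)$ of finite size with $|v|=1$. Put

$$\Psi(\varrho)=\tfrac12\sum_{j=1}^2e^{A'_j}\varrho\,e^{-A'_j}.$$

Since $\phi$ is invariant under conjugation, we may replace $vv^*$ in this formula by any Cesàro mean of the iterates $\Psi^k(vv^*)$. By the mean ergodic theorem, these means converge to a positive matrix $\varrho$ of trace one that is fixed by $\Psi$. By strict convexity of the Hilbert–Schmidt norm, $\varrho$ commutes with both unitaries.

Decomposing into eigenspaces of $\varrho$ shows that $g\mapsto\operatorname{tr}(\varrho\,U_{A'}(g))$ lies in $\mathcal C$. Dominated convergence then gives $\phi|_{\mathbb F_2}\in\mathcal C$, a contradiction. ∎
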